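\documentclass{elsarticle}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ah}{\widehat{A}_1}
\newcommand{\mean}[1]{\langle #1\rangle_K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Averaging the Iterates of Cyclic Reduction for Quadratic Matrix Equations with Eigenvalues on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cyclic reduction (CR) algorithm for a quadratic matrix equation may oscillate forever when the associated matrix polynomial has eigenvalues on the unit circle. We ask whether the oscillating iterates still determine a solution. We prove that if CR does not break down and stays bounded, and the unimodular eigenvalues satisfy an equidistribution condition, then the arithmetic means of its approximations converge to an exact solution of minimal spectral radius. Jordan blocks of any size are allowed, and the existence of a solution is not assumed. Boundedness is also generically necessary: for almost every complex problem of size at least two whose middle eigenvalues lie on the unit circle, the means converge, and their limit is a solution if and only if CR is bounded. For problems with a Hermitian symbol, and almost every real shift of the middle coefficient, a harmonic mean of the iterates recovers the weakly stabilizing solution without any boundedness assumption.
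\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $A_0,A_1,A_2\in\C^{m\times m}$, we study the quadratic matrix equation (QME)
\begin{equation}\label{eq:qme}
A_0+A_1X+A_2X^2=0
\end{equation}
and its reversed form
\begin{equation}\label{eq:rqme}
X^2A_0+XA_1+A_2=0 .
\end{equation}
Their solutions $G$ and $R$ of minimal spectral radius describe quasi-birth-death (QBD) processes \cite{BLM} and the surface Green's functions of nano research \cite{GL,GKL}. A standard tool for computing them is cyclic reduction (CR) \cite{BM}, whose approximations we denote by $G_k$ and $R_k$.

The behaviour of CR is governed by the eigenvalues of $A(z)=A_0+zA_1+z^2A_2$. If the unit circle separates them into two groups of $m$, the convergence is quadratic under mild conditions. In the critical case, where the unimodular eigenvalues have Jordan blocks of even size, CR and the related doubling algorithms converge linearly, provided that the equation and a dual equation have suitable solutions \cite{Guo,CCGHLX,HL}; see \cite{LLXLL} for a recent general treatment. Other Jordan structures at a single critical eigenvalue have been handled for weakly overdamped problems \cite{YLD}. A known unimodular eigenvalue can also be removed by a shift \cite{HMR}.

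Li and Meini \cite{LM} consider several unknown double eigenvalues on the unit circle. Their Block-Shifted CR algorithm rests on the observation that, \emph{if the CR sequences are bounded}, they converge on the invariant subspace of the eigenvalues inside the unit disk \cite[Proposition~4]{LM}. The unimodular part of the solution is then computed separately, by the QZ algorithm. This suggests a question that we have not found in the literature: what does boundedness imply on the part that is left aside? In particular, when the unimodular eigenvalues are simple and CR oscillates forever, does it oscillate around a solution?

We give the following answers, all in exact arithmetic.
\begin{enumerate}
\item If CR does not break down and is bounded, and the unimodular eigenvalues are nonresonant in the sense of Section~\ref{sec:ass}, then the arithmetic means of $G_k$ and $R_k$ converge to exact solutions of minimal spectral radius (Theorem~\ref{thm:bounded}). Nonresonance is automatic in the setting of \cite{LM}, but it cannot be dropped in general.
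\item Let $m\ge2$, and prescribe how many eigenvalues lie inside, on and outside the unit circle, with fewer than $m$ on each side. For almost every complex problem of this type the means of $G_k$ converge, even if CR is unbounded. The limit solves \eqref{eq:qme} if and only if CR is bounded (Theorem~\ref{thm:generic}).
\item If $A_2=A_0^*$ and $A_1=A_1^*$, then for almost every real shift of $A_1$ a harmonic mean of $K$ iterates gives the weakly stabilizing solution with error $O(K^{-1/2+\varepsilon})$. Neither boundedness nor nonresonance is needed (Theorem~\ref{thm:herm}).
\end{enumerate}
The first result may be unexpected, since the equation is nonlinear and the iterates can stay at a fixed distance from the limit of their means. Its source is that, after some of the phases of the oscillation are reversed, the iterates are asymptotic to boundary values of a function holomorphic on a polydisk.

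Several ingredients have precedents. Invariant tori of Riccati flows were described by Shayman \cite{Shayman}, and expansions over subsets of eigenvalues go back to Widom's formula for block Toeplitz determinants \cite{Widom}. Bowman and Mc Laughlin \cite{BMcL} determine the limit sets of divergent scalar and matrix continued fractions, and the limit distribution in the scalar case. Aizenman and Warzel \cite{AW} use the harmonic mean of item 3 to average a Herglotz function over its argument, whereas we fix the argument and average over the steps. The torus integrals of Section~\ref{sec:unbounded} belong to the theory of amoebas \cite{PR}. To our knowledge, the identification of the means of CR with solutions, and the role of boundedness in it, are new.

Section~\ref{sec:prel} collects notation, assumptions and auxiliary results. Bounded and unbounded iterates are treated in Sections~\ref{sec:bounded} and~\ref{sec:unbounded}, and real and Hermitian problems in Section~\ref{sec:herm}. Section~\ref{sec:ex} contains three examples in closed form, and Section~\ref{sec:concl} some final remarks.

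\section{Preliminaries and assumptions}\label{sec:prel}

We write $\T$ for the unit circle and $\D$ for the open unit disk. Integrals over $\T^r$ refer to the normalized Haar measure, and powers of a point of $\T^r$ are taken componentwise. The mean of a sequence is
\[
\mean{X_k}=\frac1K\sum_{k=1}^K X_k ,
\]
where finitely many undefined terms may be omitted. Throughout, $\det A(z)$ is not identically zero, so $A(z)$ has $2m$ eigenvalues, counting those at infinity. If $X$ solves \eqref{eq:qme}, then $A(z)=(A_1+A_2X+zA_2)(zI-X)$. Hence the eigenvalues of $X$ are $m$ of the eigenvalues of $A(z)$. Likewise, those of a solution of \eqref{eq:rqme} are the reciprocals of $m$ of them.

\subsection{Cyclic reduction}

Starting from $A_i^{(0)}=A_i$ and $\Ah^{(0)}=A_1$, CR computes
\begin{equation}\label{eq:cr}
\begin{aligned}
A_0^{(k+1)}&=-A_0^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\qquad
A_2^{(k+1)}=-A_2^{(k)}(A_1^{(k)})^{-1}A_2^{(k)},\\
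A_1^{(k+1)}&=A_1^{(k)}-A_0^{(k)}(A_1^{(k)})^{-1}A_2^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\\
\Ah^{(k+1)}&=\Ah^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},
\end{aligned}
\end{equation}
and the approximations $G_k=-(\Ah^{(k)})^{-1}A_0$ and $R_k=-A_2(\Ah^{(k)})^{-1}$. The minus signs in the first line are absent in \cite{LM}; this changes only the signs of $A_0^{(k)}$ and $A_2^{(k)}$. We say that CR \emph{breaks down} if some $A_1^{(k)}$ is singular, and that it is \emph{bounded} if all four sequences in \eqref{eq:cr} are bounded.

Let $T_n$ be the block tridiagonal Toeplitz matrix with $n$ block rows, having $A_0$, $A_1$, $A_2$ below, on and above the diagonal. The matrices $A_1^{(k)}$ and $\Ah^{(k)}$ are Schur complements in $T_{2^{k+1}-1}$ and $T_{2^k}$, respectively \cite{BM}. In particular, if every $T_n$ is nonsingular, then CR does not break down and
\begin{equation}\label{eq:schur}
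(\Ah^{(k)})^{-1}=[T_{2^k}^{-1}]_{11},
\end{equation}
where $[\,\cdot\,]_{11}$ denotes the leading $m\times m$ block.

We use the linearization
\[
M=\begin{bmatrix}-A_0&0\\-A_1&I\end{bmatrix},\qquad
N=\begin{bmatrix}0&I\\A_2&0\end{bmatrix},
\]
for which $\det(M-zN)=(-1)^m\det A(z)$ and $\dim\ker(M-zN)=\dim\ker A(z)$. Let $\mathcal R_n$ be the space of the pairs $(u_0,u_n)$ of end points of the sequences in $\C^{2m}$ such that $Mu_i=Nu_{i+1}$ for $0\le i<n$. We split the vectors of a pair $(u,u')$ into halves, $u=(x,y)$ and $u'=(x',y')$. The next lemma is the doubling property of CR.

\begin{lemma}\label{lem:graph}
If CR does not break down, then $(u,u')\in\mathcal R_{2^k}$ if and only if
\[
\begin{bmatrix}y\\-y'\end{bmatrix}=C_k\begin{bmatrix}x\\x'\end{bmatrix},\qquad
C_k=\begin{bmatrix}\Ah^{(k)}&A_2^{(k)}\\A_0^{(k)}&A_1^{(k)}-\Ah^{(k)}\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
For $k=0$ this is the equation $Mu=Nu'$. A pair $(u,u')$ belongs to $\mathcal R_{2^{k+1}}$ exactly when $(u,u'')$ and $(u'',u')$ belong to $\mathcal R_{2^k}$ for some $u''=(x'',y'')$. The two expressions for $y''$ agree if and only if $A_0^{(k)}x+A_1^{(k)}x''+A_2^{(k)}x'=0$. Eliminating $x''$ gives \eqref{eq:cr}.
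\end{proof}

\subsection{Assumptions}\label{sec:ass}

By the Weierstrass canonical form, $\C^{2m}$ is the direct sum of a space $\mathcal U_-$, a space $\mathcal U_+$, and one space for each Jordan block with a unimodular eigenvalue. The equation $Mu=Nu'$ decouples accordingly. It reads $u'=J_-u$ on $\mathcal U_-$ and $u=J_+u'$ on $\mathcal U_+$, where $J_-$ and $J_+$ have spectral radius less than $1$. A block of size $d$ with eigenvalue $\mu\in\T$ can be identified with the polynomials in $s$ of degree less than $d$, in such a way that $u$ and $u'$ are $f(s)$ and $\mu f(s+1)$.

For such a block put $h=\lfloor d/2\rfloor$. Let $\mathcal P$ be the sum, over all unimodular blocks, of the subspaces of polynomials of degree less than $h$, and let
\[
\mathcal K_0=\mathcal U_-\oplus\mathcal P,\qquad \mathcal L_0=\mathcal U_+\oplus\mathcal P .
\]
Let $r$ be the number of unimodular blocks of \emph{odd} size. For the $j$th of them, let $\mu_j$ be its eigenvalue, let $b_j\in\C^{2m}$ be the vector corresponding to $s^h$, and put $\epsilon_j=(-1)^h$. We write $\boldsymbol\mu=(\mu_1,\dots,\mu_r)$.

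We call $A(z)$ \emph{nonresonant} if $r\le1$, or if the sequence
\[
\bigl((\mu_2/\mu_1)^{2^k},\dots,(\mu_r/\mu_1)^{2^k}\bigr),\qquad k=1,2,\dots,
\]
is uniformly distributed in $\T^{r-1}$. Since squaring is ergodic on the torus, this holds for almost every $\boldsymbol\mu\in\T^r$. Blocks of even size are not restricted.

For $\zeta\in\C^r$, let $Z(\zeta)$ be the $4m\times2m$ matrix whose columns are the pairs $(u,0)$ for $u$ in a fixed basis of $\mathcal K_0$, the pairs $(0,u)$ for $u$ in a fixed basis of $\mathcal L_0$, and
\begin{equation}\label{eq:cols}
(b_j,\ \epsilon_j\zeta_jb_j),\qquad j=1,\dots,r .
\end{equation}
These columns are linearly independent. Let $X(\zeta)$ and $Y(\zeta)$ be the square matrices formed by the components $(x,x')$ and $(y,-y')$ of the columns, and define
\[
p(\zeta)=\det X(\zeta).
\]
The polynomial $p$ has degree at most one in each variable. We write
\begin{equation}\label{eq:ab}
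p=\alpha_j+\zeta_j\beta_j ,
\end{equation}
where $\alpha_j$ and $\beta_j$ do not depend on $\zeta_j$. Replacing $\zeta$ by $t\zeta$, with $t\in\T$, amounts to multiplying the lower halves of $X$ and $Y$ by $t$ and dividing the columns that come from $\mathcal L_0$ by $t$. Therefore
\begin{equation}\label{eq:inv}
|p|\ \text{ and }\ [YX^{-1}]_{11}\ \text{ take the same values at $\zeta$ and at $t\zeta$.}
\end{equation}

\begin{lemma}\label{lem:asym}
If CR does not break down, then, with $n=2^k$,
\[
C_k\bigl(X(\boldsymbol\mu^n)+O(1/n)\bigr)=Y(\boldsymbol\mu^n)+O(1/n).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:graph}, it suffices to approximate each column of $Z(\boldsymbol\mu^n)$ within $O(1/n)$ by an element of $\mathcal R_n$. On $\mathcal U_-$ and $\mathcal U_+$ take $(u,J_-^nu)$ and $(J_+^nu,u)$. On a unimodular block, $\mathcal R_n$ consists of the pairs $(f(s),\mu^nf(s+n))$. For $i<h$, let $q$ be the Hermite interpolation polynomial of degree less than $2h$ with $q(s)=s^i+O(s^h)$ and $q(1+s)=O(s^h)$ as $s\to0$. The choices
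\[
f(s)=n^iq(s/n),\qquad f(s)=\mu^{-n}(-n)^iq(1-s/n)
\]
give $(s^i,0)$ and $(0,s^i)$, up to polynomials with coefficients $O(1/n)$. If $d=2h+1$, the choice $f(s)=s^h(1-s/n)^h$ gives $(s^h,(-1)^h\mu^ns^h)$ with the same accuracy.
\end{proof}

\subsection{Two auxiliary results}

The first lemma is a special case of known facts on the complement of an amoeba \cite{PR}. The second is a form of the G\'al--Koksma strong law \cite{GK}. We include the short proofs.

\begin{lemma}\label{lem:flip}
Let $p$ have degree at most one in each variable and no zeros on $\T^r$. Then there is a set $S\subseteq\{1,\dots,r\}$ such that the polynomial
\[
\widetilde p(\eta)=p(\zeta)\prod_{j\in S}\eta_j,\qquad
\zeta_j=\begin{cases}\eta_j,&j\notin S,\\ 1/\eta_j,&j\in S,\end{cases}
\]
has no zeros on $\overline\D^{\,r}$.
\end{lemma}
\begin{proof}
In \eqref{eq:ab} we have $|\alpha_j|\ne|\beta_j|$ on the torus. By connectedness, the same strict inequality holds at all its points. Let $S=\{j:|\beta_j|>|\alpha_j|\}$. Writing $\widetilde p=\widetilde\alpha_j+\eta_j\widetilde\beta_j$, we then have $|\widetilde\alpha_j|>|\widetilde\beta_j|$ on the torus for every $j$.

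Suppose that $\widetilde p\neq0$ on $\overline\D^{\,j-1}\times\T^{r-j+1}$, as is true for $j=1$. Then $|\widetilde\alpha_j|\neq|\widetilde\beta_j|$ on this connected set, so $|\widetilde\alpha_j|>|\widetilde\beta_j|$ on it. Hence $\widetilde p\ne0$ on $\overline\D^{\,j}\times\T^{r-j}$, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lem:sll}
Let $g_1,g_2,\dots$ be square integrable functions on a finite measure space, and let $\sigma\ge0$. Suppose that $\int|\sum_{k\in J}g_k|^2\le c\,|J|K^\sigma$ for all $K$ and all intervals $J\subseteq\{1,\dots,K\}$. Then $\mean{g_k}=O(K^{(\sigma-1)/2+\varepsilon})$ almost everywhere, for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
For $K\le2^q$, the set $\{1,\dots,K\}$ is a disjoint union of at most $q+1$ dyadic intervals. By the Cauchy--Schwarz inequality and summation over all the dyadic intervals in $\{1,\dots,2^q\}$,
\[
\int\max_{K\le2^q}\Bigl|\sum_{k\le K}g_k\Bigr|^2\le c\,(q+1)^2\,2^{q(1+\sigma)} .
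\]
After division by $2^{q(1+\sigma+2\varepsilon)}$, these integrals have a finite sum over $q$. The divided integrands therefore tend to zero almost everywhere.
\end{proof}

\section{Convergence in the mean of bounded iterates}\label{sec:bounded}

We first express boundedness in terms of $p$.

\begin{proposition}\label{prop:bdd}
Assume that $A(z)$ is nonresonant and that CR does not break down. Then CR is bounded if and only if $p$ has no zeros on $\T^r$. In this case $r\le m$, and
\begin{equation}\label{eq:shadow}
C_k=Y(\boldsymbol\mu^{2^k})X(\boldsymbol\mu^{2^k})^{-1}+O(2^{-k}).
\end{equation}
\end{proposition}
\begin{proof}
If $p\neq0$ on $\T^r$, then $X^{-1}$ is bounded there. Lemma~\ref{lem:asym} gives \eqref{eq:shadow}, so CR is bounded.

Conversely, let $\|C_k\|\le c$, and let $\zeta$ be a limit point of $\boldsymbol\mu^{2^k}$. Lemma~\ref{lem:asym} gives $\|Y(\zeta)v\|\le c\|X(\zeta)v\|$ for all $v$. Since $Z(\zeta)$ has full column rank, $p(\zeta)\neq0$. By nonresonance, every point of $\T^r$ has the form $t\zeta$ for such a limit point and some $t\in\T$. Thus $p\ne0$ on $\T^r$ by \eqref{eq:inv}.

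Finally, at $\zeta=(\epsilon_1,\dots,\epsilon_r)$ the $r$ columns of $X(\zeta)$ that come from \eqref{eq:cols} lie in the $m$-dimensional space $\{x=x'\}$. They are independent, so $r\le m$.
\end{proof}

\begin{theorem}\label{thm:bounded}
Assume that $A(z)$ is nonresonant, and that CR does not break down and is bounded. Then $\Ah^{(k)}$ is nonsingular for large $k$, and the limits
\[
G=\lim_{K\to\infty}\mean{G_k},\qquad R=\lim_{K\to\infty}\mean{R_k},\qquad H=\lim_{K\to\infty}\mean{\Ah^{(k)}}
\]
exist. The matrices $G$ and $R$ are solutions of \eqref{eq:qme} and \eqref{eq:rqme} with minimal spectral radius, $H$ is nonsingular, and
\begin{equation}\label{eq:fact}
A(z)=(I-zR)H(zI-G).
\end{equation}
If $r\le1$, then $G_k-G$ and $R_k-R$ are $O(2^{-k})$.
\end{theorem}
\begin{proof}
\emph{Extension to a polydisk.} By Proposition~\ref{prop:bdd}, Lemma~\ref{lem:flip} applies to $p$. Pass to the variables $\eta$, and for $j\in S$ multiply the column \eqref{eq:cols} by $\eta_j$. The variable columns become
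\[
(b_j,\epsilon_j\eta_jb_j)\quad(j\notin S),\qquad (\eta_jb_j,\epsilon_jb_j)\quad(j\in S).
\]
Denote the resulting matrices by $\widetilde Z(\eta)$, $\widetilde X(\eta)$, $\widetilde Y(\eta)$, and the range of $\widetilde Z(\eta)$ by $\mathcal R(\eta)$. Since $\det\widetilde X=\widetilde p$, the function
\[
\Psi(\eta)=[\widetilde Y(\eta)\widetilde X(\eta)^{-1}]_{11}
\]
is holomorphic on a neighbourhood of $\overline\D^{\,r}$. For $\eta$ in this polydisk, $\mathcal R(\eta)$ contains exactly one pair with prescribed components $x$ and $x'$, and this pair satisfies $y=\Psi(\eta)x$ when $x'=0$. By \eqref{eq:shadow},
\begin{equation}\label{eq:psi}
\Ah^{(k)}=\Psi(\eta^{(k)})+O(2^{-k}),
\end{equation}
where $\eta^{(k)}\in\T^r$ corresponds to $\zeta=\boldsymbol\mu^{2^k}$.

\emph{Invertibility.} Suppose that $\Psi(\eta)x=0$ with $\eta\in\overline\D^{\,r}$. Then $\mathcal R(\eta)$ contains a pair with $u=(x,0)$ and $u'=(0,y')$. The vector $w=(0,A_2x)$ satisfies $Mw=Nu$. We claim that $(w,u')\in\mathcal R(\eta')$, where $\eta_j'=\mu_j\eta_j$ for $j\notin S$ and $\eta_j'=\eta_j/\mu_j$ for $j\in S$.

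This can be checked on each summand of the canonical form. On $\mathcal U_-$ the first vector of a pair is unrestricted. On $\mathcal U_+$ the component of $u$ is zero, and that of $w$ is obtained from it by applying $J_+$. On a unimodular block, $w$ is obtained from $u$ by the map $f(s)\mapsto\mu^{-1}f(s-1)$. This map preserves $\mathcal P$ and sends $b_j$ to $\mu_j^{-1}b_j$ modulo $\mathcal P$, which proves the claim.

Now $\eta'\in\overline\D^{\,r}$, and the first halves of $w$ and $u'$ vanish. Hence $w=0$. Outside $\mathcal U_+$ the components of $u$ are linear images of those of $w$, so $u=0$ and $x=0$. Thus $\Psi^{-1}$ is also holomorphic near $\overline\D^{\,r}$. By \eqref{eq:psi}, $\Ah^{(k)}$ is nonsingular for large $k$, with inverse $\Psi(\eta^{(k)})^{-1}+O(2^{-k})$.

\emph{The means.} By \eqref{eq:inv}, the restriction of $\Psi$ to the torus depends only on the ratios $\zeta_j/\zeta_1$. Nonresonance and the mean value property of holomorphic functions give
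\[
\mean{\Ah^{(k)}}\to\int_{\T^r}\Psi=\Psi(0),\qquad
\mean{(\Ah^{(k)})^{-1}}\to\int_{\T^r}\Psi^{-1}=\Psi(0)^{-1}.
\]
So the three limits exist, with $H=\Psi(0)$, $G=-H^{-1}A_0$ and $R=-A_2H^{-1}$. If $r\le1$, then $\Psi$ is constant on the torus, which gives the last assertion.

\emph{The value at the centre.} We have $\mathcal R(0)=\mathcal K\times\mathcal L$, where
\[
\mathcal K=\mathcal K_0\oplus\operatorname{span}\{b_j:j\notin S\},\qquad
\mathcal L=\mathcal L_0\oplus\operatorname{span}\{b_j:j\in S\}.
\]
Consequently $\mathcal K=\{(x,Hx):x\in\C^m\}$. By construction, for each $u=(x,Hx)\in\mathcal K$ there is $u'=(x',Hx')\in\mathcal K$ with $Mu=Nu'$. This equation reads $Hx'=-A_0x$ and $Hx=A_1x+A_2x'$. Therefore $x'=Gx$ and $H=A_1+A_2G$. Equivalently,
\[
A_0=-HG,\qquad A_1=H+RHG,\qquad A_2=-RH .
\]
These identities give \eqref{eq:fact} and show that $G$ and $R$ solve \eqref{eq:qme} and \eqref{eq:rqme}. The matrix $G$ represents the map $u\mapsto u'$ on $\mathcal K$, so its eigenvalues are all the eigenvalues of $A(z)$ in $\D$, together with some on $\T$. By \eqref{eq:fact}, those of $R$ are the reciprocals of the remaining ones. Both spectral radii are therefore minimal.
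\end{proof}

In \cite{LM} every unimodular eigenvalue is double and has a one-dimensional eigenspace, so $r=0$. The hypotheses of \cite[Proposition~4]{LM} thus force $G_k=G+O(2^{-k})$ on the whole space, whatever the number of unimodular eigenvalues. This is the rate known for the critical case \cite{CCGHLX,HL}. Oscillation of bounded approximations requires $r\ge2$, as happens when a double eigenvalue splits along the circle. There may then be several solutions of minimal spectral radius, and the set $S$ of Lemma~\ref{lem:flip} tells which one CR selects.

\section{The means of unbounded iterates}\label{sec:unbounded}

We now show that boundedness in Theorem~\ref{thm:bounded} is generically necessary. Suppose that $A_2$ is nonsingular and that $A(z)$ has simple eigenvalues $\lambda_1,\dots,\lambda_{2m}$, with eigenvectors $v_1,\dots,v_{2m}$. Suppose also that the eigenvectors are in \emph{general position}, meaning that any $m$ of them are independent. Put $V=[v_1\ \cdots\ v_{2m}]$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_{2m})$. Laplace expansion gives
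\begin{equation}\label{eq:laplace}
\det\begin{bmatrix}V\\V\Lambda^n\end{bmatrix}=\sum_{|S|=m}c_S\lambda_S^n,\qquad
\lambda_S=\prod_{i\in S}\lambda_i,\quad c_S=\pm\det[v_i]_{i\in S}\det[v_i]_{i\notin S}\ne0 .
\end{equation}
Let $G_S$ be the solution of \eqref{eq:qme} with eigenpairs $(\lambda_i,v_i)$, $i\notin S$. The following analogue of Widom's formula expresses $G_k$ as an affine combination of all these solutions.

\begin{lemma}\label{lem:widom}
Under these assumptions, $T_{n-1}$ is nonsingular if and only if \eqref{eq:laplace} is nonzero. If this holds for all $n\ge2$, then
\begin{equation}\label{eq:widom}
G_k=\frac{\sum_Sc_S\lambda_S^{n}\,G_S}{\sum_Sc_S\lambda_S^{n}},\qquad n=2^k+1 .
\end{equation}
\end{lemma}
\begin{proof}
The solutions of $A_0x_{i-1}+A_1x_i+A_2x_{i+1}=0$, $i\geq1$, are $x_i=V\Lambda^i\gamma$ with $\gamma\in\C^{2m}$. The matrix $T_{n-1}$ is singular exactly when a nonzero solution has $x_0=x_n=0$, which proves the first claim.

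By \eqref{eq:schur}, $G_k$ maps $x_0$ to $x_1$ for the solutions with $x_{n}=0$, where $n=2^k+1$. By Cramer's rule, its $(i,j)$ entry is a quotient with denominator \eqref{eq:laplace}. The numerator is the same determinant with row $j$ replaced by row $i$ of $V\Lambda$. In the Laplace expansion, this replacement multiplies the term indexed by $S$ by the $(i,j)$ entry of $G_S$.
\end{proof}

Fix $m\ge2$ and integers $0\le m_-,m_+<m$, and put $r=2m-m_--m_+\ge2$. A \emph{problem of type} $(m_-,r,m_+)$ is specified by $V\in\C^{m\times2m}$, by $\lambda_j=\mu_j\in\T$ for $j\le r$, and by $m_-$ further eigenvalues in $\D$ and $m_+$ in $\C\setminus\overline\D$. We call the indices of the last two groups \emph{inner} and \emph{outer}. The words ``almost every'' refer to the product of the Lebesgue and Haar measures on these data.

For almost every choice, the eigenvalues are distinct, $V$ is in general position, and \eqref{eq:laplace} is nonzero for all $n\ge1$. The case $n=1$ shows that there is a unique $A(z)$ with $A_2=I$ having these eigenpairs. The normalization $A_2=I$ affects neither $G_k$ nor boundedness.

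Call $S$ \emph{dominant} if it contains all outer indices and no inner index. The corresponding $G_S$ are the solutions of minimal spectral radius that contain all the inner eigenvalues. The matrix $X(\zeta)$ can be taken to have the columns $(v_i,0)$ for inner $i$, $(0,v_i)$ for outer $i$, and $(v_j,\zeta_jv_j)$ for $j\le r$. Thus
\[
p(\zeta)=\sum_{S\text{ dominant}}c_S\zeta^S,\qquad \zeta^S=\prod_{j\in S,\ j\le r}\zeta_j .
\]
This polynomial depends on $V$ but not on the eigenvalues. We write $p(V,\zeta)$ when $V$ varies.

\begin{lemma}\label{lem:int}
For almost every $V$, the function $|p(V,\cdot)|^{-4/3}$ is integrable on $\T^r$. If $r\le m$, there is a matrix $V_0$ with $|p(V_0,\zeta)|=1$ for all $\zeta\in\T^r$.
\end{lemma}
\begin{proof}
Put $e=\max(r-m,0)$. The $2m$ indices can be split into $m$ pairs so that no pair consists of two inner or two outer indices, and exactly $e$ pairs lie in $\{1,\dots,r\}$. Indeed, if $r\ge m$, pair each inner or outer index with an index $j\le r$, and pair the remaining indices among themselves. If $r<m$, first form $m-r$ inner--outer pairs, which is possible because $m_\pm\ge m-r$, and then proceed in the same way.

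Let $V_0$ assign the $l$th coordinate vector to both indices of the $l$th pair. The determinant splits into $2\times2$ determinants, and $|p(V_0,\zeta)|$ is the product of $|\zeta_i-\zeta_j|$ over the $e$ pairs in $\{1,\dots,r\}$. This proves the second claim.

Since $p$ is linear in each column of $V$, the number $p(V_0,\zeta)$ is one of its coefficients as a polynomial in the entries of $V$. Let $\delta(\zeta)$ be the largest modulus of these coefficients. Taking the geometric mean over all permutations of $\{1,\dots,r\}$ in the pairing gives
\[
\delta(\zeta)\ge\prod_{i<j\le r}|\zeta_i-\zeta_j|^{2e/(r(r-1))}.
\]
By the arithmetic--geometric mean inequality,
\[
\delta(\zeta)^{-4/3}\le\frac1r\sum_{i=1}^r\prod_{j\ne i}|\zeta_i-\zeta_j|^{-\gamma},\qquad
\gamma=\frac{4e}{3(r-1)}\le\frac{4m}{3(2m-1)}\le\frac89 .
\]
Hence $\delta^{-4/3}$ is integrable on $\T^r$.

Now let the entries of $V$ be independent standard complex Gaussian variables. For one such variable $t$ we have $\mathbb E|at+b|^{-4/3}\le c\max(|a|,|b|)^{-4/3}$ with an absolute constant $c$, because $4/3<2$. Applying this to one entry after another gives $\mathbb E|p(V,\zeta)|^{-4/3}\le c^{2m^2}\delta(\zeta)^{-4/3}$. Fubini's theorem completes the proof.
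\end{proof}

\begin{lemma}\label{lem:sign}
For almost every $V$ the following holds: if $p(V,\cdot)$ has a zero on $\T^r$, then for some $j$ the function $|\alpha_j|-|\beta_j|$ takes both signs on $\T^r$.
\end{lemma}
\begin{proof}
We may assume that $V$ is in general position.

Let $r\le m$. For each $j$ choose one of the inequalities $|\beta_j|\le|\alpha_j|$ and $|\alpha_j|\le|\beta_j|$, and let $\mathcal B$ be the set of the $V$ for which the chosen inequalities hold on all of $\T^r$. This set is semialgebraic, so its boundary has measure zero. It suffices to show that $p(V_1,\cdot)$ has no zeros on $\T^r$ if $V_1$ is in general position and lies in an open ball contained in $\mathcal B$.

Suppose that $p(V_1,\zeta)=0$, and fix $j$. Say $|\beta_j|\le|\alpha_j|$, the other case being symmetric. By Lemma~\ref{lem:int}, $p(\cdot,\zeta)$ is not the zero polynomial, so neither is $\alpha_j(\cdot,\zeta)$. By Riemann's extension theorem, $\phi=\beta_j/\alpha_j$ extends to a holomorphic function of $V$ on the ball, with $|\phi|\le1$ and $p=\alpha_j(1+\zeta_j\phi)$. If $1+\zeta_j\phi(V_1)=0$, the maximum principle makes $p(\cdot,\zeta)$ vanish identically, which is impossible. Therefore $\alpha_j=\beta_j=0$ at $(V_1,\zeta)$, and the zero persists when $\zeta_j$ is changed arbitrarily. Repeating this for $j=1,\dots,r$ shows that $p(V_1,\cdot)$ vanishes on $\T^r$. This contradicts $c_S\neq0$.

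Let $r>m$, and take $\zeta_1=\dots=\zeta_{m+1}=1$ and $\zeta_j=-1$ for $m+1<j\le r$. Subtracting the upper half of $X(\zeta)$ from the lower half shows that, at this point, $p=0$, $\beta_2\ne0$, and
\[
\kappa:=\frac{\beta_1}{\beta_2}=\pm\frac{\det[v_2,v_3,\dots,v_{m+1}]\,\det[v_1,v_{m+2},\dots,v_{2m}]}{\det[v_1,v_3,\dots,v_{m+1}]\,\det[v_2,v_{m+2},\dots,v_{2m}]} .
\]
Since $m\ge2$, this rational function of $V$ is not constant, so it is nonreal for almost every $V$. If $\zeta_1$ is moved to $\exp(\ii\theta)$, then $-\alpha_2/\beta_2=1-\ii\kappa\theta+O(\theta^2)$. Its modulus is $1+\theta\im\kappa+O(\theta^2)$, which takes values on both sides of $1$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $m\ge2$ and $0\le m_-,m_+<m$. For almost every problem of type $(m_-,r,m_+)$, CR does not break down and
\begin{equation}\label{eq:limit}
\lim_{K\to\infty}\mean{G_k}=\sum_{S\text{ dominant}}w_SG_S,\qquad
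w_S=\int_{\T^r}\frac{c_S\zeta^S}{p(\zeta)} .
\end{equation}
Moreover, for almost every such problem, this limit solves \eqref{eq:qme} if and only if CR is bounded. The bounded case has full measure if $r=2$, positive measure if $r\le m$, and measure zero if $r>m$.
\end{theorem}
\begin{proof}
Almost every problem is nonresonant and satisfies the hypotheses of Lemma~\ref{lem:widom}. Fix $V$ in general position and satisfying the conclusions of Lemmas~\ref{lem:int} and~\ref{lem:sign}. Put $n_k=2^k+1$.

\emph{Truncation.} The map $\boldsymbol\mu\mapsto\boldsymbol\mu^{n_k}$ preserves the Haar measure, and the measures of the sets $\{|p|^{-4/3}>k\}$ have a finite sum. By the Borel--Cantelli lemma, for almost every $\boldsymbol\mu$ we have $|p(\boldsymbol\mu^{n_k})|\ge k^{-3/4}$ for large $k$. Divide the numerator and the denominator of \eqref{eq:widom} by the $n_k$th power of the product of the outer eigenvalues. The terms that are not dominant become $O(\varrho^{n_k})$ with $\varrho<1$. Hence
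\begin{equation}\label{eq:trunc}
G_k=\sum_{S\text{ dominant}}f_{S,k}(\boldsymbol\mu^{n_k})\,G_S+o(1),\qquad
f_{S,k}=\frac{c_S\zeta^S\,\overline p}{\max(|p|^2,k^{-3/2})} .
\end{equation}
We have $|f_{S,k}|\le|c_S|\min(|p|^{-1},k^{3/4})$. It follows that
\[
\int f_{S,k}\to w_S,\qquad \int|f_{S,k}|=O(1),\qquad \int|f_{S,k}|^2=O(k^{1/2}).
\]
The Lipschitz constant of $f_{S,k}$ is $O(k^{3/2})$.

\emph{Convergence.} Fix $S$, put $g_k(\boldsymbol\mu)=f_{S,k}(\boldsymbol\mu^{n_k})-\int f_{S,k}$, and let $j\le k\le K$. Partition $\T^r$ into cubes of side $2\pi/n_k$. On each cube $g_k$ has integral zero, while $g_j$ varies by $O(K^{3/2}2^{j-k})$. Together with the Cauchy--Schwarz inequality, this gives
\[
\Bigl|\int g_k\overline{g_j}\Bigr|\le c\min\bigl(K^{1/2},K^{3/2}2^{j-k}\bigr).
\]
The sum of these bounds over $j\le k$ is $O(K^{1/2}\log(2K))$. Lemma~\ref{lem:sll} applies with $\sigma=2/3$, so $\mean{g_k}\to0$ almost everywhere. Now \eqref{eq:trunc} yields \eqref{eq:limit}.

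\emph{When the limit is a solution.} If CR is bounded, the limit is a solution by Theorem~\ref{thm:bounded}. Otherwise $p$ has a zero on $\T^r$, by Proposition~\ref{prop:bdd}. For $j\le r$ define
\[
\nu_j=\sum_{S\ni j}w_S=\int_{\T^r}\frac{\zeta_j\beta_j}{\alpha_j+\zeta_j\beta_j} .
\]
Since $1/p$ is integrable, $|\alpha_j|\ne|\beta_j|$ almost everywhere. Integrating first in $\zeta_j$, we obtain
\begin{equation}\label{eq:nu}
\nu_j=\operatorname{meas}\{\zeta\in\T^r:|\beta_j|>|\alpha_j|\}.
\end{equation}
By Lemma~\ref{lem:sign}, $0<\nu_j<1$ for some $j$. The weights $w_S$ have sum $1$, so the trace of the limit is
\[
\sum_{i\text{ inner}}\lambda_i+\sum_{j=1}^r(1-\nu_j)\mu_j .
\]
The trace of a solution is a sum of $m$ eigenvalues of $A(z)$. The $\nu_j$ depend only on $V$, and one of them is not an integer. Equality with any such sum is therefore a nontrivial affine equation in $\boldsymbol\mu$, and it holds only on a null subset of $\T^r$.

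\emph{Size of the bounded case.} We use Proposition~\ref{prop:bdd}, which already excludes $r>m$. If $r\le m$, then $p(V,\cdot)$ has no zeros on $\T^r$ for all $V$ near the matrix $V_0$ of Lemma~\ref{lem:int}. If $r=2$, then $p=c\zeta_1+c'\zeta_2$, and the integrability of $1/p$ forces $|c|\ne|c'|$.
\end{proof}

\section{Real and Hermitian problems}\label{sec:herm}

Real problems and problems with a Hermitian symbol form null sets in Theorem~\ref{thm:generic}. Real problems with $r\ge3$ are also resonant, because their eigenvalues are symmetric under conjugation. Furthermore, an arithmetic mean of real iterates cannot reach a nonreal solution. In the two situations below, a different mean does reach it.

The first is that of a conjugate pair in the middle of the spectrum, a configuration that persists under small real perturbations. The pair need not have modulus one.

\begin{proposition}\label{prop:real}
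Let $A(z)$ be real and satisfy the hypotheses of Lemma~\ref{lem:widom}, with every $T_n$ nonsingular. Order the eigenvalues by modulus, and assume that $\lambda_{m+1}=\overline{\lambda_m}$, $\im\lambda_m>0$, and no other eigenvalue has this modulus. Assume also that $(\lambda_m/\lambda_{m+1})^{2^k}$ is uniformly distributed in $\T$. Then
\[
\lim_{K\to\infty}\frac{\mean{\omega_kG_k}}{\mean{\omega_k}}=G,\qquad \omega_k=\frac1{\tr G_k+\ii},
\]
where $G$ is the solution with eigenvalues $\lambda_1,\dots,\lambda_m$.
\end{proposition}
\begin{proof}
In \eqref{eq:widom}, the two largest values of $|\lambda_S|$ correspond to $G$ and to its complex conjugate $\overline G$. By conjugation symmetry, their coefficients $c_S$ have equal moduli. Hence
\[
G_k=\frac{G+\xi_k\overline G+o(1)}{1+\xi_k+o(1)},
\]
where $\xi_k$ is uniformly distributed in $\T$. Put $\tau=\tr G$. Since $\im\tau=\im\lambda_m>0$, the function $d(\xi)=\tau+\ii+\xi(\overline\tau+\ii)$ has no zeros in $\overline\D$. Thus
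\[
\omega_k=\frac{1+\xi_k}{d(\xi_k)}+o(1),\qquad \omega_kG_k=\frac{G+\xi_k\overline G}{d(\xi_k)}+o(1).
\]
By the mean value property, the two means tend to $1/d(0)$ and $G/d(0)$.
\end{proof}

In the second situation $A_2=A_0^*$ and $A_1=A_1^*$, so the symbol $z^{-1}A(z)$ is Hermitian on $\T$. We replace $A_1$ by $A_1+wI$ and indicate the dependence on $w$. The matrices $T_n$ still refer to $w=0$, and $T$ denotes their semi-infinite counterpart, which is a bounded self-adjoint operator.

We recall the standard construction of the solution of interest \cite{GL,GKL}. For $\im w>0$ put
\[
H(w)=\bigl([(T+wI)^{-1}]_{11}\bigr)^{-1},\qquad G(w)=-H(w)^{-1}A_0 .
\]
The first block column of $(T+wI)^{-1}$ consists of the matrices $G(w)^jH(w)^{-1}$, $j\ge0$. It follows that $H(w)=A_1+wI+A_2G(w)$, and that $G(w)$ solves the shifted QME and has spectral radius less than $1$. It is the only such solution, since the powers of any such solution form a square summable solution of the same linear system with matrix $T+wI$.

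The functions $H$ and $-H^{-1}$ have positive definite imaginary parts. By Fatou's theorem, they have finite boundary values at almost every real $t$. At these points $H(t)$ is nonsingular, and $G(t)=-H(t)^{-1}A_0$ solves the shifted QME. It is called the \emph{weakly stabilizing} solution. The matrix $H(t)$ need not be Hermitian, while every $\Ah^{(k)}(t)$ is, so CR cannot in general converge to it.

\begin{theorem}\label{thm:herm}
Let $A_2=A_0^*$ and $A_1=A_1^*$. For almost every real $t$, CR applied to $(A_0,A_1+tI,A_2)$ does not break down and, for every $\varepsilon>0$,
\[
\Bigl(\mean{(\Ah^{(k)}(t)+\ii I)^{-1}}\Bigr)^{-1}-\ii I=H(t)+O(K^{-1/2+\varepsilon}).
\]
\end{theorem}
\begin{proof}
Outside a countable set of $t$, every $T_n+tI$ is nonsingular, so there is no breakdown. Let $n=2^k$, and let $P$ be the projector onto the first block. By \eqref{eq:schur}, for $\im w>0$,
\begin{align*}
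F_k(w)&:=(\Ah^{(k)}(w)+\ii I)^{-1}=[(T_n+\ii P+wI)^{-1}]_{11},\\
F(w)&:=(H(w)+\ii I)^{-1}=[(T+\ii P+wI)^{-1}]_{11}.
\end{align*}
Both have spectral norm at most $1$, since $\Ah^{(k)}(w)$ and $H(w)$ have positive definite imaginary parts. Let $g_k$ be a fixed entry of $F_k-F$, and fix a bounded real interval $\Omega$. We prove two estimates.

\emph{The total variation of $g_k$ on $\Omega$ is $O(2^k)$.} The real and imaginary parts of an entry of $F_k(t)$ are real rational functions of degree at most $2mn$, bounded by $1$. They have $O(n)$ intervals of monotonicity, hence variation $O(n)$. The function $G(w)$ is characterized by the QME and by the condition on its spectral radius. By the Tarski--Seidenberg theorem, $F$ is therefore a semialgebraic function of the real and imaginary parts of $w$. Being bounded, it has a vertical limit at every real $t$, and this limit is semialgebraic in $t$. The real and imaginary parts of its entries are thus bounded and piecewise monotone, with finitely many pieces \cite[Chapter~3]{vdD}. So $F$ has finite variation.

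\emph{The integral of $g_k$ over any subinterval of $\Omega$ is $O(2^{-k})$.} The leading blocks of $(T_n+\ii P)^l$ and $(T+\ii P)^l$ coincide for $l<n$. With $y_0=2(\|T\|+1)$, the Neumann series gives $|g_k(w)|\le2\cdot2^{-n}$ on the line $\im w=y_0$. Since $|g_k|\le2$ in the upper half-plane, the three lines theorem gives
\[
|g_k(t+\ii y)|\le2\cdot2^{-ny/y_0},\qquad 0<y\le y_0 .
\]
Apply Cauchy's theorem to a rectangle of height $y_0$ over $[a,b]\subseteq\Omega$, moving its base to the real axis by dominated convergence. We get
\[
\Bigl|\int_a^bg_k(t)\,dt\Bigr|\le4\int_0^{y_0}2^{-ny/y_0}\,dy+2|\Omega|\,2^{-n}=O(1/n),
\]
uniformly in $a$ and $b$.

Integration by parts now yields $|\int_\Omega g_k\overline{g_j}|\le c\,2^{j-k}$ for $j\le k$. Lemma~\ref{lem:sll} applies with $\sigma=0$, so $\mean{F_k(t)}=F(t)+O(K^{-1/2+\varepsilon})$ for almost every $t$. Since $F(t)$ is nonsingular almost everywhere, inversion completes the proof.
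\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

For $\mu\in\T\setminus\{1\}$ let
\[
A_0=-\mu\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
A_1=\begin{bmatrix}1+\mu&1\\1&0\end{bmatrix},\qquad
A_2=-\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
Then $\det A(z)=z(z-1)(z-\mu)$ and $r=2$. A step of CR replaces $\mu$ by $\mu^2$, and $\Ah^{(k)}=A_1^{(k)}$. So CR is bounded, and
\[
G_k=\begin{bmatrix}\mu&0\\-\mu^{2^k+1}&0\end{bmatrix}.
\]
Every $G_k$ is at distance $1$ from the solution $G=\diag(\mu,0)$, and $\mean{G_k}\to G$ in the nonresonant case. For $\mu=-1$ and $k\ge1$, the sequence $G_k$ is constant and its residual in \eqref{eq:qme} is $\diag(2,0)$. Hence Theorem~\ref{thm:bounded} fails without nonresonance.

\subsection{Example 2}

Take $m=2$ and the type $(1,3,0)$. After a change of basis and a scaling, almost every problem has $v_j=(1,t_j)^\top$ for $j=1,2,3$ and $v_4=(0,1)^\top$. Then
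\[
\pm p=(t_3-t_2)\zeta_2\zeta_3+(t_1-t_3)\zeta_1\zeta_3+(t_2-t_1)\zeta_1\zeta_2 .
\]
Let $\theta_j$ be the angle at $t_j$ of the triangle with vertices $t_1,t_2,t_3\in\C$. By \eqref{eq:nu} and the law of cosines, $1-\nu_j=\theta_j/\pi$; this is the familiar computation for the amoeba of a line \cite{PR}. For almost every problem, \eqref{eq:limit} therefore reads
\[
\lim_{K\to\infty}\mean{G_k}=\sum_{j=1}^3\frac{\theta_j}{\pi}
\begin{bmatrix}\mu_j&0\\(\mu_j-\lambda_4)t_j&\lambda_4\end{bmatrix}.
\]
The limit has two eigenvalues in $\D$, namely $\lambda_4$ and $\sum_j\theta_j\mu_j/\pi$, while $A(z)$ has only one. It is not a solution, in agreement with $r>m$.

\subsection{Example 3}

The null recurrent QBD of \cite[Example~2]{LM} has $A_2=A_0^\top$, $A_1=I$ and $A_0\mathbf 1=A_2\mathbf 1=-\frac12\mathbf 1$, where $\mathbf 1$ is the vector of ones. The shift $t=\cos\theta-1$, with $0<\theta<\pi$, splits its double eigenvalue $1$ into $\exp(\pm\ii\theta)$. On the vector $\mathbf 1$ the iteration is scalar, and
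\[
\Ah^{(k)}(t)\mathbf 1=\tfrac12\bigl(\cos\theta+\sin\theta\cot(2^k\theta)\bigr)\mathbf 1,\qquad
H(t)\mathbf 1=\tfrac12\exp(\ii\theta)\mathbf 1 .
\]
Thus CR is unbounded for almost every such shift, however small. By Theorem~\ref{thm:herm}, for almost every such shift the harmonic means of these real matrices still converge to the complex matrix $H(t)$.

\section{Conclusions}\label{sec:concl}

The boundedness hypothesis of \cite{LM} controls CR on the unimodular part of the spectrum too. For nonresonant problems without breakdown, it implies that solutions of minimal spectral radius exist and that the approximations converge to such solutions in the mean. For almost every complex problem of size at least two with its middle eigenvalues on the unit circle, it is exactly the condition under which the limit of the means is a solution. Modified means recover a solution for real problems with a conjugate middle pair, under the assumptions of Proposition~\ref{prop:real}, and for almost every shift of a problem with a Hermitian symbol.

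These results describe what CR computes when it does not converge. They do not provide a competitive solver, because the means converge slowly, and we have not analysed rounding errors.

\end{document}
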